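\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\uS}{\underline{S}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{When Does Shortfall Risk Regression Reduce to\\ Expected Risk Minimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the linear model that minimizes the utility-based shortfall risk (UBSR) of the squared error can be found exactly by finitely many expected risk minimizations. The losses may be chosen adaptively and may have auxiliary parameters, provided that their minimizers are described by finitely many moment equations. We answer this question for every convex utility function. If the utility is a linear function plus an exponential, one minimization suffices, and we give the loss explicitly. For every other utility, no finite number suffices. In particular, among Lipschitz utilities, only least squares admits an exact reduction. We also show that, for a strictly increasing Lipschitz utility and any model class, every positive accuracy is attained by a single minimization with one auxiliary scalar.
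\end{abstract}

\section{Introduction}
Most learning algorithms minimize the expected value of a loss. A risk-averse learner instead minimizes a risk measure of the loss, which is a non-linear function of its distribution. For several risk measures, this difference is removed by adding a parameter. Conditional value-at-risk (CVaR) is the minimum of an expectation over one scalar \cite{ru}, and so is every optimized certainty equivalent \cite{bt}. Regression under these criteria is therefore an ordinary expected risk minimization over the model and that scalar.

Utility-based shortfall risk (UBSR) \cite{fs} might be expected to behave even better. It is elicitable, meaning that the UBSR of a given random variable is the minimizer of an expected loss \cite{bb,dbbz}, whereas CVaR is not \cite{gneiting}. Yet the algorithm of Ramaswamy and Prashanth \cite{rp} for UBSR regression is a bisection. It solves a new expected risk minimization in every iteration, and even with unlimited data its guarantee retains a term of order $2^{-T}$ after $T$ iterations. We ask whether this limiting process is necessary. Could a better choice of losses and auxiliary parameters reach the UBSR-optimal model in finitely many steps?

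Our main contribution is a complete answer for linear models: either one step suffices, or no finite number does. The first case occurs exactly when the utility is a linear function plus an exponential, a family known in decision theory from the work of Bell \cite{bell}. For all other utilities, every finite procedure has a run that is compatible with an open set of optimal models. The proof assumes no continuity or convexity of the losses used by the procedure.

Our second contribution shows that the obstruction concerns exactness alone. Under the assumption on the utility made in \cite{rp}, one explicit loss with one auxiliary scalar has excess UBSR $O(\eta)$, where $\eta>0$ can be chosen freely. This holds for any model class, and the loss need only be minimized to within a constant factor.

\paragraph{Related work.}
UBSR regression was introduced in \cite{rp}, which builds on bisection methods for classification metrics \cite{narasimhan}. The number of parameters needed to recover a statistic from one expected risk minimization is its elicitation complexity \cite{lps,fk21}. Recovery in two successive minimizations is called conditional elicitability \cite{ekt}. We use the identifiability condition of \cite{fk21}, which defines the widest of the four classes of properties on which that paper focuses, and we allow any finite number of minimizations.

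Frongillo and Kash \cite{fk15} showed that a statistic defined by moment equations need not be elicitable. Recently, Jia \cite{jia} used central moments to show that the gap between the number of equations and the elicitation complexity is unbounded. Each central moment is nevertheless recovered by one minimization, through the raw moments. The statistic studied here is defined by $d+1$ equations and cannot be recovered by any finite sequence of minimizations.

Our proof uses the symmetry of second derivatives, as does Osband's principle in the form given by Fissler and Ziegel \cite{fz}. We apply it repeatedly, through the Lie bracket computation familiar from the Frobenius theorem. Convex duality supplies the required derivatives.

Section \ref{sec:ubsr} sets up UBSR regression. Section \ref{sec:exact} characterizes the utilities that admit an exact reduction, and Section \ref{sec:approx} gives the approximate reduction. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

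\section{Utility-based shortfall risk (UBSR) regression}
\label{sec:ubsr}
Given a utility function $\ell$ and a level $\lambda$, the UBSR of a random variable $Z$ is
\[
SR(Z)=\inf\{t\in\R:\E\,\ell(Z-t)\le\lambda\}.
\]
The following assumption is in force throughout.
\begin{assumption}
The function $\ell:\R\to\R$ is convex, non-decreasing and non-constant, and $\lambda>\inf\ell$.
\end{assumption}
There is then a unique $s_0$ with $\ell(s_0)=\lambda$. Replacing $(\ell,\lambda)$ by $(\ell(\cdot+s_0)-\lambda,0)$ adds a constant to $SR$, so we normalize to $\ell(0)=\lambda=0$. For bounded $Z$, the function $t\mapsto\E\,\ell(Z-t)$ is convex, non-increasing and takes both signs. Hence $SR(Z)$ is its only zero, and its one-sided slopes there are negative. Jensen's inequality gives $SR(Z)\ge\E Z$. We write $\ell'_-$ and $\ell'_+$ for the one-sided derivatives of $\ell$.

Fix $d\ge1$, and let $\cP$ be the set of smooth, compactly supported probability densities of $(X,Y)\in\R^d\times\R$. For $w\in\R^d$ and $p\in\cP$, let $Z_w=(Y-w^\top X)^2$, and let $\rho_p(w)$ be $SR(Z_w)$ under $p$. For any smooth compactly supported $f$, define
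\[
L_f(w,t)=\iint \ell\big((y-w^\top x)^2-t\big)f(x,y)\,dx\,dy .
\]

\begin{lemma}
\label{lem:basic}
For $p\in\cP$, the function $\rho_p$ is convex and has a unique minimizer $w(p)$. Let $t(p)$ be its minimum value. Then $z(p)=(w(p),t(p))$ is the unique solution of $L_p=0$, $\nabla_wL_p=0$, that is, of
\begin{equation}
\label{eq:kkt}
\E_p\,\ell(Z_w-t)=0,\qquad \E_p\big[\ell'_+(Z_w-t)(Y-w^\top X)X\big]=0 .
\end{equation}
Moreover, $\nabla_w^2L_p$ is positive definite at $z(p)$.
\end{lemma}
\begin{proof}
Given in Section \ref{pf:basic}.
\end{proof}

\section{Exact reductions}
\label{sec:exact}
\subsection{Stages and procedures}
We work with population expectations, so that sampling error plays no role.

\begin{defn}
A \emph{stage} on $\cQ\subseteq\cP$ consists of a set $\Theta$, a loss $S:\Theta\times\R^{d+1}\to\R$ and a function $V:\Theta\times\R^{d+1}\to\R^k$, for some finite $k$. For every $p\in\cQ$, the functions $S(\theta,\cdot)$ and $V(\theta,\cdot)$ must be integrable, and
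\begin{equation}
\label{eq:stage}
\argmin_{\theta\in\Theta}\E_pS(\theta,X,Y)=\{\theta\in\Theta:\E_pV(\theta,X,Y)=0\}\neq\emptyset .
\end{equation}
We write $\cQ_\theta$ for the set of $p\in\cQ$ under which $\theta$ is a minimizer.
\end{defn}

Condition \eqref{eq:stage} is the identifiability condition of \cite{fk21}, extended to allow several minimizers. Some restriction is necessary, since otherwise one real parameter could encode the whole density. The condition holds with $V=\nabla_\theta S$ whenever the expected loss is convex on $\R^k$, attains its minimum, and can be differentiated under the expectation. It also holds for some non-convex losses, as we shall see.

\begin{defn}
An \emph{$m$-stage procedure} starts with a stage on $\cP$ and receives a minimizer $\theta_1$. Depending on $\theta_1$, it chooses a stage on $\cP_{\theta_1}$ and receives a minimizer $\theta_2$, and so on. Its output is an arbitrary function of the \emph{run} $(\theta_1,\dots,\theta_m)$. A density $p$ is \emph{compatible} with the run if each $\theta_j$ is a minimizer under $p$. The procedure is \emph{exact} if its output is $w(p)$ whenever $p$ is compatible with the run.
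\end{defn}

For example, minimizing $L_p(\cdot,t)$ at a fixed $t$ is a stage. Evaluating $\rho_p(w)$ at a fixed $w$ is also a stage, with parameter $t$ and loss $\int_0^{Z_w-t}\ell(s)\,ds$. Thus $T$ iterations of the bisection in \cite{rp} form a $(2T+1)$-stage procedure. If the sample version of a procedure converges to its population version, then a failure of exactness is a bias that more data cannot remove.

\subsection{Linex utilities}
We call $\ell$ \emph{linex} if
\[
\ell(s)=as+b(e^{\gamma s}-1)\qquad\text{for some } a,b\ge0,\ a+b>0,\ \gamma>0 .
\]
When $b=0$, UBSR is the mean and least squares is an exact one-stage procedure. When $a=0$, UBSR is the entropic risk and one can minimize $\E e^{\gamma Z_w}$. The next result covers their sums, by fitting the second moment matrix of the data together with the model.

\begin{theorem}
\label{thm:linex}
Let $\ell$ be linex with $b>0$. Write $\zeta=(x,y)$, and let $M_p$ be the second moment matrix of $(X,Y)$. Let $\Theta$ consist of the triples $(w,t,M)$ with $M\succ0$ and $t\ge\mu$, where $\mu=(-w,1)^\top M(-w,1)$. Define
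\[
S(w,t,M;\zeta)=2\gamma\big(\log\det M+\zeta^\top M^{-1}\zeta\big)-\frac1t+\frac{\ell\big((y-w^\top x)^2-t\big)}{t^2\big(a+\gamma b+\gamma a(t-\mu)\big)} .
\]
For every $p\in\cP$, the unique minimizer of $\E_pS$ is $(w(p),t(p),M_p)$. This loss defines an exact one-stage procedure.
\end{theorem}
\begin{proof}
Given in Section \ref{pf:linex}.
\end{proof}

\subsection{All other utilities}
\begin{theorem}
\label{thm:main}
Suppose $\ell$ is not linex. For every finite $m$, every $m$-stage procedure has a run for which
\[
\{(w(p),t(p)):\ p\text{ is compatible with the run}\}
\]
has non-empty interior in $\R^{d+1}$.
\end{theorem}
\begin{proof}
Given in Sections \ref{pf:main} and \ref{pf:step}.
\end{proof}

Thus no finite procedure determines even one coordinate of the optimal model, or the optimal value. The proof uses only densities with $\|X\|\le1$, $|Y|\le r$ and $\|w(p)\|<1/2$, where $r$ depends only on $\ell$. The conclusion extends to any class of distributions containing $\cP$, because a procedure for such a class restricts to one for $\cP$.

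\begin{corollary}
\label{cor:char}
The following are equivalent: (i) $\ell$ is linex; (ii) there is an exact one-stage procedure; (iii) there is an exact $m$-stage procedure for some finite $m$. If $\ell$ is Lipschitz, they hold if and only if $\ell$ is linear.
\end{corollary}
\begin{proof}
Theorem \ref{thm:linex} and least squares give (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is trivial, and Theorem \ref{thm:main} gives (iii)$\Rightarrow$(i). A linex function with $b>0$ is not Lipschitz.
\end{proof}

\begin{remark}[Comparison to existing results]
The case $m=1$ of Theorem \ref{thm:main} says that $w(p)$ has no finite elicitation complexity with respect to identifiable properties, although $z(p)$ is identified by the $d+1$ equations \eqref{eq:kkt}. In contrast, the minimizer of an expected loss can be elicited together with the minimum value using one extra parameter \cite{fk21}. The utilities excluded by Corollary \ref{cor:char} include those of all expectiles above the mean, the piecewise linear and piecewise quadratic utilities with a non-constant slope, and the analytic utility $e^s+e^{2s}-2$.
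\end{remark}

\section{An approximate reduction}
\label{sec:approx}
In this section, $(X,Y)$ has an arbitrary distribution, which may be an empirical one. Let $\cH$ be any non-empty class of models whose losses $Z_h\ge0$ are integrable, and let $SR^*=\inf_{h\in\cH}SR(Z_h)$. For $\eta>0$, consider the expected risk
\[
R_\eta(h,t)=\E\big[e^{-t/\eta}\,\ell(Z_h-t)\big],\qquad h\in\cH,\ t\in\R .
\]
Where $R_\eta<0$, the function $-\eta\log(-R_\eta)$ is the classical logarithmic barrier objective \cite{fm} for minimizing $t$ subject to $\E\,\ell(Z_h-t)\le0$. Because there is only one constraint, exponentiating the barrier gives back an expectation. For linear $\ell$, this is a reparametrization of a loss in \cite{fk21}.

\begin{theorem}
\label{thm:approx}
Suppose $\ell$ is $G$-Lipschitz and strictly increasing. Then $-\infty<\inf R_\eta<0$. If $R_\eta(h,t)\le c\inf R_\eta$ for some $c\in(0,1]$, then
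\[
SR(Z_h)\le SR^*+\eta\log\frac{G}{c\,\ell'_-(-SR^*-\eta)} .
\]
For linear models and squared error, minimizing $R_\eta$ is a stage on $\cP$ with $d+1$ parameters.
\end{theorem}
\begin{proof}
Given in Section \ref{pf:approx}.
\end{proof}

For a non-linear utility of this kind, one auxiliary parameter therefore makes the excess UBSR arbitrarily small, while no finite number of parameters and stages makes it vanish on $\cP$.

\section{Proofs}
\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:basic}}
\label{pf:basic}
\begin{proof}
The function $L_p$ is jointly convex. It can be differentiated once under the integral, since $\ell$ is locally Lipschitz and differentiable off a countable set, and $Z_w$ has no atoms. The substitution $y=u+w^\top x$ shows that it is smooth in $w$.

The epigraph of $\rho_p$ is $\{L_p\le0\}$, so $\rho_p$ is convex. It attains its minimum because $\rho_p(w)\ge\E_pZ_w\to\infty$ as $\|w\|\to\infty$. A pair $(w,t)$ consists of a minimizer and the minimum value exactly when $L_p(w,t)=0$ and $L_p(\cdot,t)\ge0$. By convexity, this is \eqref{eq:kkt}.

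At such a pair, the subgradient inequality for $\ell$ gives, for $v\in\R^d$,
\[
L_p(w+v,t)+L_p(w-v,t)-2L_p(w,t)\ge2\,\E_p\big[\ell'_+(Z_w-t)(v^\top X)^2\big].
\]
Since $L_p(w,t)=0$, the event $Z_w\ge t$ has positive probability, and $\ell'_+(Z_w-t)>0$ on it. As $X$ has a density, the right side is a positive definite form in $v$. Hence $\nabla_w^2L_p\succ0$, and $w$ is the only zero of the non-negative convex function $L_p(\cdot,t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linex}}
\label{pf:linex}
\begin{proof}
On the convex set $C=\{(\mu,A):\mu>0,\ A\ge e^{\gamma\mu}\}$, let $\Phi(\mu,A)$ be the root $t$ of
\[
a(\mu-t)+b(e^{-\gamma t}A-1)=0 .
\]
The function $\Phi$ is smooth, and $\Phi(\mu,\cdot)$ maps $[e^{\gamma\mu},\infty)$ bijectively onto $[\mu,\infty)$. At the root, put
\[
\kappa=a+\gamma be^{-\gamma t}A=a+\gamma b+\gamma a(t-\mu)>a .
\]
Along a line in $C$, differentiation gives $\kappa\dot t=a\dot\mu+be^{-\gamma t}\dot A$, and then
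\[
\kappa\ddot t=2\gamma a\dot\mu\dot t-\gamma(\kappa+a)\dot t^2\le2\gamma a(\dot\mu\dot t-\dot t^2)\le\tfrac12\gamma\kappa\dot\mu^2 .
\]
Let $\Psi=-1/\Phi+\gamma\log\mu$. Since $t\ge\mu$,
\[
\ddot\Psi=\frac{\ddot t}{t^2}-\frac{2\dot t^2}{t^3}-\frac{\gamma\dot\mu^2}{\mu^2}\le-\frac{2\dot t^2}{t^3}-\frac{\gamma\dot\mu^2}{2\mu^2}.
\]
This is negative unless $\dot\mu=\dot A=0$, so $\Psi$ is strictly concave on $C$.

Fix $p$ and $(w,t,M)\in\Theta$, and choose $A$ with $\Phi(\mu,A)=t$. The point $(\mu',A')=(\E_pZ_w,\E_pe^{\gamma Z_w})$ lies in $C$, and $\Phi(\mu',A')=\rho_p(w)$. The derivative of $\Phi$ at $(\mu,A)$ in the direction $(\mu'-\mu,A'-A)$ is $L_p(w,t)/\kappa$. With $\varphi(s)=s-1-\log s$, the tangent inequality for $\Psi$ therefore reads
\begin{equation}
\label{eq:tangent}
-\frac1t+\frac{L_p(w,t)}{t^2\kappa}\ge-\frac1{\rho_p(w)}-\gamma\varphi(\mu'/\mu),
\end{equation}
with equality exactly when $\mu=\mu'$ and $t=\rho_p(w)$.

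Let $s_1,\dots,s_{d+1}>0$ be the eigenvalues of $M^{-1/2}M_pM^{-1/2}$, and let $\Delta=\sum_i\varphi(s_i)$. The ratio $\mu'/\mu$ is a convex combination of the $s_i$. As $\varphi$ is convex and non-negative, $\varphi(\mu'/\mu)\le\Delta$. The first term of $S$ has expectation $c_p+2\gamma\Delta$, where $c_p=2\gamma(\log\det M_p+d+1)$. By \eqref{eq:tangent},
\[
\E_pS\ge c_p+\gamma\Delta-\frac1{\rho_p(w)}\ge c_p-\frac1{t(p)} .
\]
Equality holds throughout exactly when $M=M_p$, $w=w(p)$ and $t=t(p)$. This triple lies in $\Theta$ because $t(p)\ge\E_pZ_{w(p)}$. It is characterized by \eqref{eq:kkt} and the moment equations $M_p=M$, which verifies \eqref{eq:stage}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}
We construct a family of densities on which $z(p)$ can be moved in every direction, and show that some outcome of each stage preserves this property. If no outcome did, the derivatives of $L$ would satisfy a linear relation that forces $\ell$ to be linex. We begin by finding an interval on which such relations fail.

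\begin{lemma}
\label{lem:interval}
If $\ell$ is not linex, there is $\beta>0$ such that no identity
\[
c_1\ell'(s)+c_0\ell(s)=P(\sqrt{s+t}),
\]
with $(c_0,c_1)\ne0$, $t>\beta$ and $P$ a polynomial, holds on $(-\beta,\beta)$ in the sense of distributions.
\end{lemma}
\begin{proof}
Suppose there is such an identity for every $\beta$. Its right side is analytic on $(-\beta,\beta)$, so $\ell$ is analytic there, and hence on $\R$. Now fix one identity. The function $u\mapsto(c_1\ell'+c_0\ell)(u^2-t)$ is even and analytic on $\R$, and it agrees with $P$ on an interval. Hence $P$ is even and $c_1\ell'+c_0\ell$ is a polynomial. It follows that $\ell$ is a polynomial plus $be^{\gamma s}$, where $\gamma\neq0$ and possibly $b=0$.

Since $\ell'$ is bounded on $(-\infty,0]$, we have $\gamma>0$ if $b\ne0$, and the polynomial has degree at most one. Convexity gives $b\ge0$, and monotonicity makes the slope of the polynomial non-negative. As $\ell(0)=0$, the function $\ell$ is linex.
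\end{proof}

\paragraph{The family of densities.}
Fix this $\beta$, let $r=1+\sqrt{2\beta+6}$, and put
\[
\Omega=\{(x,y):\|x\|<1,\ 1<|y|<r\},\qquad
\cR=\{(w,t):\|w\|<\tfrac12,\ \beta+4<t<\beta+6\}.
\]
Choose $p_0\in\cP$ that is even in $y$ and positive exactly on $\Omega$. By symmetry and uniqueness, $w(p_0)=0$ and $t(p_0)=SR(Y^2)$. By concentrating $Y^2$ near $\beta+5$, we arrange that $z(p_0)\in\cR$. Let
\[
\cD=\Big\{f\in C_c^\infty(\Omega):\int f=0\Big\},\qquad
U_0=\Big\{p_0+f:\ f\in\cD,\ \sup_\Omega|f|/p_0<\epsilon\Big\},
\]
where $0<\epsilon<1$. As $\epsilon\to0$, we have $L_p\to L_{p_0}$ on compact sets, uniformly over $p\in U_0$. Hence $\rho_p\to\rho_{p_0}$ uniformly on $\|w\|\le1/2$. Since $\rho_p$ is convex and $\rho_{p_0}$ has a unique minimizer, we can fix $\epsilon$ so that $z(U_0)\subseteq\cR$.

A \emph{slice} is the intersection of $U_0$ with a finite-dimensional affine subspace of $p_0+\cD$. Slices are convex and relatively open.

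For smooth $f$ supported in $\overline\Omega$, the function $L_f$ is smooth on $\cR$. Indeed,
\[
L_f(w,t)=\sum_\pm\int_{s>-t}\ell(s)\int\frac{f(x,w^\top x\pm\sqrt{s+t})}{2\sqrt{s+t}}\,dx\,ds,
\]
and the integrand vanishes when $s+t\le1/4$. For a polynomial $q(\xi,\tau)$ with $\xi=(\xi_1,\dots,\xi_d)$, and a point $z\in\cR$, define a linear functional on $\cD$ by
\[
[q]_z(f)=\big(q(\partial_w,\partial_t)L_f\big)(z).
\]
At $z(p)$, the Jacobian of $(L_p,\nabla_wL_p)$ with respect to $(t,w)$ is block triangular, with diagonal blocks $\partial_tL_p<0$ and $\nabla_w^2L_p\succ0$. By the implicit function theorem, $z$ is smooth on slices, and its differential $dz_p=(dw_p,dt_p):\cD\to\R^{d+1}$ has the following property.
\begin{itemize}
\item[(D)] The components of $dz_p$ are obtained from $[1]_{z(p)},[\xi_1]_{z(p)},\dots,[\xi_d]_{z(p)}$ by an invertible matrix that is smooth on slices. Moreover, $dt_p$ is a positive multiple of $[1]_{z(p)}$.
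\end{itemize}

Call a non-zero polynomial \emph{admissible} if its homogeneous part of highest degree is not divisible by $\tau^2$.

\begin{lemma}
\label{lem:count}
Let $z\in\cR$, and let $N\subseteq\cD$ be a subspace of finite codimension $K$. The admissible polynomials $q$ for which $[q]_z$ vanishes on $N$ have at most $K$ different degrees.
\end{lemma}
\begin{proof}
Suppose there are $K+1$ of them with different degrees. The corresponding functionals are linearly dependent. A non-trivial combination of the polynomials is therefore an admissible $q$ with $[q]_z=0$ on all of $\cD$.

Write $z=(w,t)$ and $q=\sum_I\xi^Iq_I(\tau)$, where $I$ runs over multi-indices. In the coordinates $x$ and $u=y-w^\top x$, the set $\Omega$ contains $\{\|x\|<1\}\times(2,r-1)$. On this product, $[q]_z$ is given by the distribution
\[
\sum_I(-x)^I\,\partial_u^{|I|}\Big[\big(q_I(-\tfrac{d}{ds})\ell\big)(u^2-t)\Big].
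\]
For smooth $\ell$ this is the chain rule, and the general case follows by mollification. The distribution annihilates all test functions of integral zero, so it is constant. Comparing coefficients of the monomials in $x$, we find that each expression in square brackets is a polynomial in $u\in(2,r-1)$.

The highest-degree part of $q$ contains a monomial $\xi^I\tau^j$ with $j\le1$, and for this $I$ the polynomial $q_I$ has degree exactly $j$. As $u$ ranges over $(2,r-1)$, the values $u^2-t$ cover $(-\beta,\beta)$. This contradicts Lemma \ref{lem:interval}.
\end{proof}

A \emph{cell} is a set $U=U_0\cap(p+W)$, where $p\in U_0$ and $W\subseteq\cD$ is a subspace of finite codimension. The cell is \emph{free} if $dz_{p'}$ maps $W$ onto $\R^{d+1}$ for some $p'\in U$. The next lemma is proved in Section \ref{pf:step}.

\begin{lemma}
\label{lem:step}
Let $U\subseteq\cQ$ be a free cell. For every stage on $\cQ$, there is a parameter $\theta$ such that $U\cap\cQ_\theta$ is a free cell.
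\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every non-zero linear combination of $1,\xi_1,\dots,\xi_d$ is admissible. By (D) and Lemma \ref{lem:count} with $K=0$, the cell $U_0$ is free. Applying Lemma \ref{lem:step} $m$ times gives a run and a free cell whose members are all compatible with it. On a suitable slice of this cell, $z$ is smooth and has a surjective differential at some point. Its image thus contains an open set.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\label{pf:step}
We use two standard facts about functions of locally bounded variation ($BV_{\rm loc}$) on an open subset of $\R^n$. Here $D$ denotes the distributional derivative.
\begin{itemize}
\item[(F1)] The gradient of a convex function is in $BV_{\rm loc}$, and its derivative is a Radon measure with values in the symmetric positive semi-definite matrices \cite[Section 6.3]{eg}.
\item[(F2)] If $u$ is a continuous $BV_{\rm loc}$ map and $F$ is $C^1$ near its range, then $F\circ u\in BV_{\rm loc}$ and $D(F\circ u)=\nabla F(u)\,Du$. This is the local form of \cite[Theorem 3.96]{afp} for maps without jumps.
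\end{itemize}

\begin{proof}
Let $W$ be the direction space of $U$, and let $\uS(p)=\min_\theta\E_pS(\theta,X,Y)$. This function is concave on $U$, and hence continuous on the slices contained in $U$. For $p\in U$, choose a minimizer $\theta$ and let
\[
N_p=\Big\{f\in W:\int V(\theta,\cdot)f=0\Big\}.
\]
The integral exists because $f$ is a multiple of a difference of two members of $U$. The space $N_p$ has codimension at most $k$ in $W$. By \eqref{eq:stage}, $U\cap\cQ_\theta=U\cap(p+N_p)$. This set is a cell, and $\uS$ is affine on it.

Conversely, let $f\in W$ and suppose that $\uS(p+sf)$ is affine for $s$ near $0$. Then $\E_{p+sf}S(\theta,X,Y)-\uS(p+sf)$ is affine, non-negative and zero at $s=0$. So it vanishes near $0$, and $f\in N_p$. In particular, $N_p$ does not depend on the choice of $\theta$, and $N_{p'}=N_p$ for $p'\in U\cap(p+N_p)$. We also obtain a closedness property.
\begin{itemize}
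\item[(C)] If $p_j\to p$ in a slice contained in $U$, and $f_j\in N_{p_j}$ converge to $f$ in a finite-dimensional subspace of $W$, then $f\in N_p$.
\end{itemize}
To see this, fix a small $s>0$, pass to the limit in $\uS(p_j+sf_j)+\uS(p_j-sf_j)=2\uS(p_j)$, and use concavity.

Assume, for a contradiction, that $dz_p|_{N_p}$ has rank at most $d$ for every $p\in U$.

\medskip\noindent\textbf{Step 1: $dw_p$ vanishes on $N_p$ for every $p\in U$.}
Along a line $p_s=p+sf$, a smooth family of polynomials $q_s$ of bounded degree satisfies
\begin{equation}
\label{eq:line}
\frac{d}{ds}[q_s]_{z(p_s)}=\big[\dot q_s+(\dot w^\top\xi+\dot t\,\tau)\,q_s\big]_{z(p_s)},\qquad(\dot w,\dot t)=dz_{p_s}(f).
\end{equation}
Suppose the claim fails. Among the points where it fails, choose $p$ to maximize the rank of $dz_p|_{N_p}$, and take $f\in N_p$ with $dw_p(f)\ne0$. For small $s$, we have $N_{p_s}=N_p$ and $\dot w\ne0$. The rank is constant for these $s$, by maximality and lower semicontinuity.

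By (D) and Cramer's rule, there is a smooth family of non-zero $q_s\in\operatorname{span}(1,\xi_1,\dots,\xi_d)$ such that $[q_s]_{z(p_s)}$ vanishes on $N_p$. Pass to an interval of $s$ on which $\deg q_s$ is constant, and apply \eqref{eq:line} $j$ times. The resulting functional still vanishes on $N_p$. The highest-degree part of its polynomial is that of $q_s$ multiplied by $(\dot w^\top\xi+\dot t\,\tau)^j$, and this is not divisible by $\tau$. Since $j$ is arbitrary, we contradict Lemma \ref{lem:count}.

\medskip\noindent\textbf{Step 2: A transversal slice.}
Among the points of $U$ where $dz_p|_W$ is onto, choose $p_*$ to maximize the codimension $n$ of $N_p$ in $W$. By Step 1, $n\ge1$. Let $e_1,\dots,e_n$ span a complement $T$ of $N_{p_*}$ in $W$. For $\alpha\in\R^n$, write $p_\alpha=p_*+\sum_i\alpha_ie_i$ and $N_\alpha=N_{p_\alpha}$.

For $\alpha$ in a small closed ball $B$ around $0$, we have $p_\alpha\in U$ and $dz_{p_\alpha}|_W$ is onto. By (C), applied to unit vectors of $T$, we may also assume $T\cap N_\alpha=\{0\}$. The maximality of $n$ then gives $W=T\oplus N_\alpha$. For $f\in W$, define $v^f(\alpha)\in\R^n$ by
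\[
f-\sum_iv^f_i(\alpha)e_i\in N_\alpha .
\]
The map $v^f$ is continuous on $B$. Indeed, if it were unbounded along $\alpha_j\to\alpha$, then normalizing and applying (C) would give a non-zero element of $T\cap N_\alpha$. By (C) again, its only limit point along the sequence is $v^f(\alpha)$.

From now on, $w$ and $t$ are regarded as smooth functions of $\alpha$, the symbol $\nabla$ applied to them is the gradient in $\alpha$, and $[q]$ stands for $[q]_{z(p_\alpha)}$.

\medskip\noindent\textbf{Step 3: Each $v^f$ is a gradient in dual coordinates.}
The function $g_0(\alpha)=-\uS(p_\alpha)$ is strictly convex on $B$, since $T\cap N_\alpha=\{0\}$. Hence
\[
g_0^*(\sigma)=\max_{\alpha\in B}\{\sigma^\top\alpha-g_0(\alpha)\}
\]
is convex and $C^1$, and its gradient $\hat\alpha(\sigma)$ is the unique maximizer. Let $O$ be an open ball whose closure lies in the interior of $B$, and let $\Sigma=\hat\alpha^{-1}(O)$. The set $\Sigma$ is open. Also $\hat\alpha(\Sigma)=O$, since $g_0$ has a subgradient at every point of $O$.

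Fix $f\in W$, and put $g_s(\alpha)=-\uS(p_\alpha+sf)$. Choose $\delta>0$ so small that this jointly convex function of $(\alpha,s)$ is defined on $B\times[-\delta,\delta]$, and that $\alpha\pm\delta v^f(\alpha)\in B$ for $\alpha\in O$.

Let $\sigma\in\Sigma$ and $\alpha=\hat\alpha(\sigma)$. The subgradient $\sigma$ of $g_0$ extends to a subgradient of the joint function at the interior point $(\alpha,0)$. The joint function is affine on the segment $\{(\alpha-sv^f(\alpha),s):|s|\le\delta\}$, so it agrees with its supporting affine function on this whole segment. Consequently, $\alpha-\delta v^f(\alpha)$ maximizes $\alpha'\mapsto\sigma^\top\alpha'-g_\delta(\alpha')$ over $B$. It is thus a subgradient at $\sigma$ of the conjugate $g_\delta^*$, defined in the same way as $g_0^*$. A continuous selection of subgradients on an open set is the gradient, and therefore
\[
v^f\circ\hat\alpha=\nabla_\sigma(g_0^*-g_\delta^*)/\delta\qquad\text{on }\Sigma .
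\]
By (F1), $v^f\circ\hat\alpha$ is in $BV_{\rm loc}$ and its derivative is symmetric.

Let $\cB$ be the set of continuous functions $\phi$ on $O$ with $\phi\circ\hat\alpha\in BV_{\rm loc}(\Sigma)$. It contains the coordinates of $\alpha$ and of every $v^f$. By (F2), any smooth function of finitely many of its members is again a member. Write $D\hat\alpha=H\nu$, where $\nu$ is the trace of $D\hat\alpha$ and $H(\sigma)\succeq0$.

For $\phi\in\cB$, let $\partial\phi$ be the density, with respect to $\nu$, of the $\nu$-absolutely continuous part of $D(\phi\circ\hat\alpha)$. By (F2), $\partial$ obeys the chain and product rules $\nu$-almost everywhere. The matrix $\partial v^f$ is symmetric. For smooth $\phi$, we have
\begin{equation}
\label{eq:smooth}
D(\phi\circ\hat\alpha)=(H\nabla\phi)\,\nu,\qquad\text{and so}\qquad\partial\phi=H\nabla\phi .
\end{equation}

\medskip\noindent\textbf{Step 4: Brackets raise the degree.}
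Let $K$ be the codimension of $N_\alpha$ in $\cD$, which does not depend on $\alpha$. For $1\le j\le K+2$, define
\[
A_j(\alpha)=\{q:\ \deg q\le j,\ [q]\text{ vanishes on }N_\alpha\}.
\]
Let $\bar A_j(\alpha)$ be the space of degree-$j$ homogeneous parts of its members. The space $A_j(\alpha)$ is cut out by the linear equations
\begin{equation}
\label{eq:system}
[q](f)=\sum_iv_i^f(\alpha)\,[q](e_i),\qquad f\in W,
\end{equation}
whose coefficients belong to $\cB$. Choose a point of $O$ where this system has maximal rank, and shrink $O$ to a ball on which a corresponding minor is non-zero. Do this for each $j$ in turn, shrinking $\Sigma$ accordingly. Then finitely many $f$ suffice in \eqref{eq:system} throughout $O$. By Cramer's rule, each $A_j$ has a basis with coefficients in $\cB$. In particular, $\bar A_2(\alpha)$ has the constant dimension $\dim A_2-\dim A_1$ and depends continuously on $\alpha$.

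\smallskip\noindent\emph{Claim.} Let $(\phi,\chi,j_0)$ be either $(t,\tau,1)$ or $(w_1,\xi_1,2)$. Suppose that $d\phi_{p_\alpha}$ vanishes on $N_\alpha$ for all $\alpha$ in an open ball $O'\subseteq O$. Then there are $\alpha\in O'$ and a linear form $\Lambda(\xi,\tau)$, with a positive coefficient of $\chi$, such that
\[
\Lambda\,\bar A_j(\alpha)\subseteq\bar A_{j+1}(\alpha)\qquad\text{for } j_0\le j\le K+1 .
\]

To prove the claim, use (D) to write $d\phi_{p_\alpha}=[q_0]$, where $q_0$ has degree at most $j_0-1$ and smooth coefficients. Let $q$ be one of the basis elements of $A_j$. Put
\[
\mathbf a=([q_0](e_i))_{i\le n}=\nabla\phi,\qquad\mathbf b=([q](e_i))_{i\le n}.
\]
By \eqref{eq:system}, $[q_0](f)=\mathbf a^\top v^f$ and $[q](f)=\mathbf b^\top v^f$ for $f\in W$. Consider the bracket
\[
\omega(f)=\mathbf a^\top\partial\big([q](f)\big)-\mathbf b^\top\partial\big([q_0](f)\big).
\]
When we expand it by the product rule, the terms $\mathbf a^\top(\partial v^f)\mathbf b$ and $\mathbf b^\top(\partial v^f)\mathbf a$ cancel by symmetry. What remains is
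\begin{equation}
\label{eq:bracket}
\omega(f)=\sum_iv^f_i\,\omega(e_i)\qquad\nu\text{-a.e.}
\end{equation}
On the other hand, the chain rule and \eqref{eq:smooth} give $\omega(f)=[\tilde q](f)$ $\nu$-a.e., where
\begin{gather*}
\tilde q=\Lambda_{\mathbf a}\,q-\Lambda_{\mathbf b}\,q_0+\mathbf a^\top\partial q-\mathbf b^\top\partial q_0,\\
\Lambda_{\mathbf c}=\sum_{i=1}^d(\mathbf c^\top H\nabla w_i)\,\xi_i+(\mathbf c^\top H\nabla t)\,\tau\qquad(\mathbf c\in\R^n).
\end{gather*}
Here $\partial$ acts on the coefficients of $q$ and $q_0$. Only finitely many $f$ are needed in \eqref{eq:system}, so \eqref{eq:bracket} shows that $\tilde q\in A_{j+1}(\hat\alpha(\sigma))$ for $\nu$-a.e.\ $\sigma\in\hat\alpha^{-1}(O')$. The last three terms of $\tilde q$ have degree at most $j$. Letting $q$ run over the basis, we obtain $\Lambda_{\mathbf a}\bar A_j\subseteq\bar A_{j+1}$ for all $j$ in the stated range, $\nu$-a.e.

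The coefficient of $\chi$ in $\Lambda_{\mathbf a}$ is $\nabla\phi^\top H\nabla\phi$. Suppose it vanishes $\nu$-a.e.\ on $\hat\alpha^{-1}(O')$. As $H\succeq0$, \eqref{eq:smooth} gives $D(\phi\circ\hat\alpha)=0$ there. Then $\phi\circ\hat\alpha$ is constant on each component of this open set, so $\phi$ takes only countably many values on $O'$. However, $d\phi_{p_\alpha}$ vanishes on $N_\alpha$ and not on $W$, so $\nabla\phi\ne0$ on $O'$. This is impossible. The coefficient is therefore positive on a set of positive $\nu$-measure, and the claim follows.

\medskip\noindent\textbf{Step 5: The contradiction.}
Let $E$ be the set of $\alpha\in O$ for which $\bar A_2(\alpha)$ contains $\xi_1\Lambda'$ for some non-zero linear form $\Lambda'$. Since $\bar A_2$ is continuous, $E$ is closed in $O$. We show that it meets every open ball $O'\subseteq O$.

\emph{Case 1:} $dt_{p_\alpha}$ vanishes on $N_\alpha$ for all $\alpha\in O'$. By Step 1 and (D), $\xi_1\in\bar A_1(\alpha)$ on $O'$. The claim with $\phi=t$ then gives a point of $E\cap O'$.

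\emph{Case 2:} $dt_{p_\alpha}(f)\ne0$ for some $\alpha\in O'$ and $f\in N_\alpha$. Along the line $p_\alpha+sf$, for small $s$, Step 1 gives $\dot w=0$. By Step 1 and (D), the restriction of $[\xi_1]_{z(p_\alpha+sf)}$ to $N_\alpha$ is a smooth multiple $c(s)$ of that of $[1]_{z(p_\alpha+sf)}$. Applying \eqref{eq:line} to $q_s=\xi_1-c(s)$ at $s=0$ shows that $\dot t\,\xi_1\tau\in\bar A_2(\alpha)$. Thus $\alpha\in E$.

It follows that $E=O$. By Step 1, we may now apply the claim with $\phi=w_1$ and $O'=O$. At the resulting point,
\[
\xi_1\Lambda'\Lambda^j\in\bar A_{j+2}(\alpha)\qquad\text{for } j=0,\dots,K .
\]
Since $\Lambda$ is not a multiple of $\tau$, none of these forms is divisible by $\tau^2$. We have found admissible polynomials of $K+1$ different degrees whose functionals vanish on $N_\alpha$. This contradicts Lemma \ref{lem:count}. Hence $dz_p|_{N_p}$ is onto for some $p\in U$, and the cell $U\cap(p+N_p)$ is free.
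\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}
\label{pf:approx}
\begin{proof}
Let $s=SR(Z_h)\ge0$, so that $\E\,\ell(Z_h-s)=0$. Monotonicity and the Lipschitz property give
\begin{equation}
\label{eq:upper}
-R_\eta(h,t)\le G(t-s)_+\,e^{-t/\eta}\le G\eta\,e^{-1-s/\eta}.
\end{equation}
Next, take any $h'\in\cH$ and let $s'=SR(Z_{h'})$. Since $Z_{h'}\ge0$, convexity gives
\[
\ell(Z_{h'}-s')-\ell(Z_{h'}-s'-\eta)\ge\eta\,\ell'_-(-s'-\eta).
\]
Hence $-R_\eta(h',s'+\eta)\ge\eta\,\ell'_-(-s'-\eta)\,e^{-1-s'/\eta}$. Letting $s'\downarrow SR^*$ and using the left continuity of $\ell'_-$, we obtain
\begin{equation}
\label{eq:lower}
-\inf R_\eta\ge\eta\,\ell'_-(-SR^*-\eta)\,e^{-1-SR^*/\eta}>0 .
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower}, the infimum is finite and negative. If $R_\eta(h,t)\le c\inf R_\eta$, the same two bounds give
\[
Ge^{-s/\eta}\ge c\,\ell'_-(-SR^*-\eta)\,e^{-SR^*/\eta}.
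\]
Taking logarithms proves the excess UBSR bound.

For linear models and $p\in\cP$, we have $R_\eta=e^{-t/\eta}L_p(w,t)$. By \eqref{eq:upper} and $\rho_p(w)\ge\E_pZ_w$, the set $\{R_\eta\le-\delta\}$ is compact for each $\delta>0$. Thus the minimum is attained. The stationary points are the solutions of the $d+1$ moment equations
\[
\nabla_wL_p=0,\qquad L_p=-\eta\,\E_p\,\ell'_+(Z_w-t).
\]
They lie in the open convex set $\{L_p<0\}$, on which $-\log(-R_\eta)=t/\eta-\log(-L_p)$ is convex. So every stationary point is a global minimizer, and \eqref{eq:stage} holds.
\end{proof}

\section{Conclusions}
\label{sec:conc}
We determined when linear regression under UBSR reduces exactly to expected risk minimization. Linex utilities need one minimization, and all other utilities admit no finite reduction, even with adaptively chosen losses and auxiliary parameters. For the non-linear Lipschitz utilities of \cite{rp}, some limit is therefore unavoidable. It can be taken in the number of iterations, as in bisection, or in the constant $\eta$ of a single loss. Two questions remain open: whether the same characterization holds for smooth non-convex losses whose global minimizers are not described by moment equations, and how it changes when the squared error is replaced by another measure of deviation.

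\end{document}
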